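\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\sd}{\mathbin{\triangle}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The limits of randomization for bin stretching with migration\\ on machines of two hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semi-online makespan minimization where the optimal makespan is known, some machines can run only some of the jobs, and a new job of size $p$ permits the migration of jobs of total size $M\cdot p$. For two hierarchical machines and $M\geq \frac52$, Akaria and Epstein showed that the best deterministic competitive ratio is $\frac{2M+5}{2M+3}=1+\frac1M-O(M^{-2})$. We determine how far randomization can improve this as $M$ grows. The adversary is oblivious, and the migration bound must hold for every outcome of the random choices.

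We prove a lower bound of $1+\frac1M-cM^{-3/2}-O(M^{-2})$, where $c\approx1.689$ is defined by a differential equation, and we match it up to $O(M^{-2})$ by an algorithm. Thus, randomization helps, but only in the second-order term. For any fixed number of machines split into two hierarchies, we show that the best deterministic and randomized ratios are both $1+(\gamma+o(1))/M$, with an explicit constant $\gamma$. We also find the best deterministic ratio for two machines and every $M\geq\frac52$ when the total size is known instead of the optimal makespan. Running times are not restricted.
\end{abstract}

\section{Introduction}

We consider $m$ machines of unit speed. Machines $1,\ldots,k$, where $1\leq k<m$, have hierarchy $1$, and the others have hierarchy $2$. A job is a pair consisting of a positive size and a grade of service (GoS) in $\{1,2\}$. A job of GoS $2$ may run anywhere, whereas a job of GoS $1$ needs a machine of hierarchy $1$. Jobs arrive over a list, and each one is assigned on arrival. When a job of size $p$ arrives, the algorithm may also move earlier jobs of total size at most $M\cdot p$, where $M$ is the {\it migration factor}. An unused allowance is lost. The goal is to minimize the final makespan. In {\it bin stretching}, the optimal makespan of the complete input is known to be $1$.

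Akaria and Epstein \cite{AE} found the best deterministic competitive ratio for $m=2$ and every $M$. For $M\geq\frac52$ it equals $1+\frac2{2M+3}$, so the problem has an online approximation scheme. We ask whether a randomized scheme can converge faster. The competitive ratio of a randomized algorithm is the supremum of its expected makespan over inputs that are fixed in advance. The migration bound has to hold for every outcome.

There is a good reason to expect an improvement. The lower bound of \cite{AE} starts with two jobs of size almost $1$, which no later job can swap. The adversary checks which of them is on machine $2$, and continues so that this was the wrong choice. On these inputs, one fair coin halves the expected excess over the optimum. We show that on other inputs almost all of this gain disappears. Our results are as follows, where asymptotic notation refers to $M\to\infty$.

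\begin{enumerate}
\item For two machines, the best randomized competitive ratio is
\[
1+\frac1M-\frac c{M^{3/2}}+O\Big(\frac1{M^2}\Big),
\]
where $c\approx1.689$ is defined in (\ref{eq:c}) (Theorems \ref{th:up} and \ref{th:low}). We also give an explicit lower bound for every $M\geq\frac52$ (Theorem \ref{th:explicit}).

\item For fixed $m$ and $k$, the best deterministic ratio and the best randomized ratio are both
\[
1+\frac{\gamma+o(1)}M,\qquad\text{where}\quad \gamma=\Big(1-\frac1m\Big)\Big(m-1+\frac{\min\{k,m-k\}}{\max\{k,m-k\}}\Big)
\]
(Theorems \ref{th:mup} and \ref{th:mlow}). For example, $\gamma=\frac53$ for three machines, and $\gamma=m-1$ when the two hierarchies have equally many machines.

\item For two machines, if the total size is known instead of the optimal makespan, the best deterministic ratio for $M\geq\frac52$ is $\max\{\frac{2M+5}{2M+3},\frac{\sqrt{33}-1}4\}$ (Theorem \ref{th:sum}). Hence the lower bound $\frac{\sqrt{33}-1}4$, which is given in \cite{AE} without a matching algorithm, cannot be improved for $M\geq 1+\frac{\sqrt{33}}2\approx3.873$.
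\end{enumerate}

The exponent $\frac32$ arises as follows. We let the two large jobs differ by about $2n/M$, and then present $n$ jobs of size almost $2/M$. The smaller large job turns out to be the right one for machine $2$. At the start, however, the algorithm can afford to put it there only with probability about $\frac1{2n}$. It can change its mind later by moving the large jobs one at a time, but in between they share a machine. The input may end at that moment, so only $O(1/M)$ of the probability can be transferred per job. The two effects balance at $n=\Theta(\sqrt M)$. Our algorithm takes this kind of risk, and it must do so: an algorithm whose makespan is always bounded away from $2$ cannot attain the constant $c$ (Proposition \ref{pr:risk}).

Bin stretching is due to Azar and Regev \cite{AR}, and online scheduling on hierarchical machines to Bar-Noy, Freund, and Naor \cite{BFN}. For two hierarchical machines without migration, the best deterministic ratio is $\frac32$ if the total size or the optimal makespan is known \cite{PCL,AE}. If neither is known, no migration factor gives a deterministic ratio below $\frac32$ \cite{AE2}. Randomized bin stretching has been studied on identical machines without migration. There, for two machines, the deterministic ratio is $\frac43$, and the randomized ratio lies between $\frac76$ and $\frac54$ (see Lhomme, Catusse, and Brauner \cite{LCB}). We are not aware of earlier randomized bounds for the problem of \cite{AE}.

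The migration factor was introduced by Sanders, Sivadasan, and Skutella \cite{SSS}, who obtained ratio $1+\eps$ on identical machines with a factor that depends only on $\eps$. Deppert, Fischer, Mathwieser, and Verschae \cite{DFMV} recently proved that this factor must be exponential in $1/\eps$ for deterministic algorithms. Their number of machines grows with $1/\eps$, while ours is fixed.

We use several ideas from earlier work. The pair of jobs that cannot be swapped comes from \cite{AE}. So does the rule of keeping a largest set of size at most $1$ on machine $2$ until its load is close to $1$. Freezing a schedule by very small jobs is standard \cite{SV,AE}. Rescheduling for large jobs while treating small ones greedily goes back to \cite{SSS}, and inputs whose good schedules are few and far apart appear in \cite{SSS,DFMV}.

Section 2 contains notation and the definition of $c$. Section 3 deals with two machines and Section 4 with $m$ machines, and each of them has an algorithm followed by a lower bound. Section 5 contains comments and the variant with known total size.

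\section{Preliminaries}

A sequence of jobs is {\it feasible} if it has a schedule of makespan at most $1$. Let $a$ be the largest total load of the machines of hierarchy $2$ in such a schedule. Consider any schedule of the sequence, with makespan $C$ and total load $y$ on these machines. Its {\it loss} is
\[
\max\Big\{C-1,\ \frac{a-y}k\Big\}.
\]
The loss is non-negative, since $C\leq 1$ implies $y\leq a$.

\begin{lemma}\label{le:sand}
Every feasible sequence can be extended to an input of optimal makespan exactly $1$, on which the final makespan of any algorithm is at least $1$ plus its loss just after the sequence. In particular, an algorithm of competitive ratio $1+\eps$ has expected loss at most $\eps$ after every feasible sequence.
\end{lemma}
\begin{proof}
Take a schedule attaining $a$, and fill each machine of hierarchy $1$ to load exactly $1$ with new jobs of GoS $1$. Make these jobs too small to permit the migration of any job of the sequence, and append them. The total size is now $k+a$. In any schedule of makespan at most $1$, the machines of hierarchy $1$ carry a load of at least $k$, so the optimum is exactly $1$. The final makespan of the algorithm is at least $C$ and at least $(k+a-y)/k$.
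\end{proof}

For two machines we use the following notation. The jobs of GoS $2$ are numbered in order of arrival, job $t$ has size $p_t$, and time $t$ is the moment just after it is handled. A {\it set} is a subset of the jobs of GoS $2$ presented so far, and $p(V)$ is the total size of the set $V$. An algorithm {\it holds} $V$ if $V$ is the content of machine $2$. The value of $a$ at time $t$ is
\[
a_t=\max\{p(V): p(V)\leq1\},
\]
and $a_{t-1}\leq a_t\leq a_{t-1}+p_t$. A set of size $a_t$ is called {\it optimal}. When $V$ is held, machine $1$ has load at most $1+a_t-p(V)$. Therefore the loss is
\[
\ell_t(V)=\max\{p(V)-1,\ a_t-p(V)\},
\]
and the makespan is at most $1+\ell_t(V)$. At all times, the loss is at most the {\it deviation} $\dev(V)=|p(V)-1|$.

For $N>0$, let $F_N$ be the solution on $[0,N]$ of
\begin{equation}\label{eq:ode}
F_N(N)=\frac1{2N},\qquad -F_N'(s)=\min\Big\{\frac23,\ 1-2sF_N(s)\Big\}.
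\end{equation}
The right-hand side is Lipschitz, so the solution exists, is unique, and depends continuously on $N$. Define
\begin{equation}\label{eq:c}
c=\min_{N>0}\big(N+F_N(0)\big).
\end{equation}

\begin{lemma}\label{le:c}
We have $0\leq-F_N'\leq\frac23$. The minimum in (\ref{eq:c}) is attained, and $\sqrt2<c<2$.
\end{lemma}
\begin{proof}
Let $\varphi(s)=1-2sF_N(s)$. At every zero $s$ of $\varphi$ we have $F_N'(s)=0$, and hence $\varphi'(s)=-1/s<0$. So $N$ is the only zero, and $\varphi>0$ on $[0,N)$. This proves the first claim, and gives
\[
N+\frac1{2N}<N+F_N(0)\leq\frac{5N}3+\frac1{2N}.
\]
The left-hand side is at least $\sqrt2$, and it tends to infinity as $N\to0$ or $N\to\infty$. The right-hand side is $\frac{11}6$ for $N=\frac12$.
\end{proof}

As $s$ decreases from $N$, we have $F_N(s)=e^{s^2}\big(\frac{e^{-N^2}}{2N}+\int_s^Ne^{-v^2}dv\big)$ until $2sF_N(s)$ drops to $\frac13$, and from there on $F_N$ is linear. Numerical evaluation gives $c\approx1.689$, attained at $N\approx0.60$. The proofs do not use these numerical values.

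\section{The case $\boldsymbol{m=2}$}

Throughout this section $u=1/M$, and the constants hidden by $O(\cdot)$ are absolute. The lower bound in Section \ref{se:low} can be read independently of the algorithm.

\subsection{An algorithm}

Let
\[
\theta=c\sqrt u,\qquad \mu=(1-\theta)u,\qquad \kappa=1-8\theta .
\]
We assume that $M$ is large enough that $\theta\leq\frac1{200}$. By Lemma \ref{le:c}, $\theta^2/4<u<\theta^2/2$. Our goal is an expected loss of at most $\mu+O(u^2)$ at all times.

Jobs of GoS $1$ are assigned to machine $1$ without migration. They do not affect the loss, so we ignore them. A set is {\it safe} if its deviation is at most $\mu$. When job $t$ arrives, $V'$ can be {\it reached} from $V$ if $p((V\sd V')\setminus\{t\})\leq Mp_t$. The total size is at most $2$, so this always holds if $p_t\geq2u$. To {\it stop} means to assign all further jobs to machine $1$. To extend a set {\it greedily} means to add each arriving job unless this increases the deviation, which requires no migration.

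\begin{lemma}\label{le:greedy}
Extend $V$ greedily from time $s$ to time $t$, over jobs of size at most $q$, and let $V'$ be the result. Then $\ell_t(V')\leq\max\{\ell_s(V),q/2\}$. If $p(V)\leq1<p(V)+p_{s+1}+\dots+p_t$, then $\dev(V')\leq q/2$.
\end{lemma}
\begin{proof}
If $p(V)>1$, nothing is added and the loss does not change. Otherwise, jobs are added as long as the size stays at most $1$. During this time the loss does not grow, as $a_i\leq a_{i-1}+p_i$. The first job that would take the size above $1$ leaves a deviation of at most $q/2$, and the deviation never grows.
\end{proof}

\paragraph{The opening.}
Call a job {\it small} if its size is at most $2\mu$, and let $K_t$ be the set of the other jobs at time $t$. The {\it opening} consists of all jobs up to and including the first job $t$ with $p(K_t)>2-3\theta$. During the opening, the algorithm moves to a safe set and stops as soon as a safe set exists. Until then, it holds an optimal set. The next lemma shows that this is possible.

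\begin{lemma}\label{le:open}
Suppose that at time $t-1$ there is no safe set, an optimal set $Y$ is held, and $p(K_{t-1})\leq2-3\theta$. If there is a safe set at time $t$, then some safe set can be reached. Otherwise, an optimal set can be reached. Moreover, if $t$ is not small, every set containing all small jobs can be reached.
\end{lemma}
\begin{proof}
The sizes of safe sets form an interval of length $2\mu$, so we have the following property.
\begin{quote}
$(*)$ While no safe set exists, adding small jobs to a set of size at most $1$ keeps its size below $1-\mu$. In particular, optimal sets contain all small jobs.
\end{quote}
Let $t$ be small, so that $p(Y)+p_t<1+\mu$. If $Y\cup\{t\}$ is not safe, then every set at time $t$ has size at most $p(Y)+p_t<1-\mu$ or above $1+\mu$. In this case no safe set exists, and $Y\cup\{t\}$ is optimal.

If $t$ is not small, then $Mp_t-p_t>2(1-\theta)(1-u)\geq2-3\theta$. So we may move all of $K_{t-1}$ together with further jobs of total size $p_t$. This gives the last claim, and by $(*)$ also the claim on optimal sets. Finally, let $U$ be safe. Then $t\in U$ and $p(U\setminus\{t\})<1-\mu$. Add all missing small jobs to $U$. By $(*)$ at time $t-1$, the size stays below $1-\mu+p_t$. Remove added jobs one at a time until the size is at most $1+\mu$. The resulting set contains $U$, so it is safe, and the small jobs that it lacks have total size below $p_t$. Hence it can be reached.
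\end{proof}

\paragraph{Phases.}
Suppose that the opening ends at time $t$ without stopping, and fix $K=K_t$ from now on. All jobs outside $K$, past and future, have total size below $3\theta$. The last job of the opening starts the first {\it phase}, and each later job of size at least $2u$ starts a new phase. We describe one phase, and shift time so that it starts with job $0$. Its other jobs $1,2,\ldots$ lie outside $K$ and are smaller than $2u$.

Let $Y$ be an optimal set at time $0$. A set $V$ is {\it near} if $p((V\sd Y)\cap K)\leq4\theta$, and {\it far} otherwise. Jobs outside $K$ do not affect this property. Two near sets differ in jobs of total size at most $11\theta$. Let $Z$ be a largest far set of size at most $1$ at time $0$. The complement of $Y$ is far, its size is at most $1$ by feasibility, and its size exceeds $1-3\theta$. Thus $Z$ exists and $p(Z)>1-3\theta$.

Let $\nu_t$ be the largest size not exceeding $1$ of a near set at time $t$, and let
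\[
z_t=p(Z)+p_1+\dots+p_t,\qquad g_t=\nu_t-z_t .
\]
We call $g_t$ the {\it gap}. Job $t\geq1$ is {\it blocked} if $\nu_{t-1}+p_t>1$. Let $Y_t$ and $Z_t$ be the greedy extensions of $Y$ and $Z$. The following properties hold.
\begin{enumerate}
\item[(P1)] We have $0\leq g_0\leq1-p(Z)<3\theta$. The gap never increases. It decreases only at blocked jobs, each time by less than $2u$. Indeed, $\nu_0=a_0$ and $\nu_{t-1}\leq\nu_t\leq\nu_{t-1}+p_t$, with equality on the right if $t$ is not blocked.
\item[(P2)] A far set of size at most $1$ has size at most $z_t$, so $a_t\leq\max\{\nu_t,z_t\}$. In particular, $a_t=\nu_t$ if $g_t\geq0$.
\item[(P3)] We have $\ell_t(Y_t)\leq u$ and $p(Z_t)\leq1+u$. If $g_t\geq0$ then $\ell_t(Z_t)=g_t$, and otherwise $\ell_t(Z_t)\leq u$. This follows from Lemma \ref{le:greedy} and (P2), noting that $Z_t$ is optimal if $\nu_t<z_t\leq1$.
\end{enumerate}

A job is {\it tiny} if its size is below $11\theta u$. We define near sets $P_t$, starting from $P_0=Y$. If job $t$ is tiny, $P_t$ is the greedy extension of $P_{t-1}$. Otherwise, $P_t$ is a near set of minimum loss at time $t$. In both cases $P_t$ can be reached from $P_{t-1}$. A job $t\geq1$ is {\it critical} if it is not tiny and $\ell_t(P_t)>\mu$.

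The algorithm is always in one of four states. In states $\mathsf P$, $\mathsf Y$, and $\mathsf Z$ it holds $P_t$, $Y_t$, and $Z_t$, respectively. In state $\mathsf W$ it is on its way from $\mathsf P$ to $\mathsf Z$, and it holds a waiting set $W_t\in\{\emptyset,Z\}$. Let $w_t=1$ if $W_t=\emptyset$, and $w_t=3\theta$ if $W_t=Z$, so that $\ell_t(W_t)\leq w_t$. The probabilities of $\mathsf Y$, $\mathsf Z$, and $\mathsf W$ are $\theta$, $b_t$, and $r_t$, and we write $x_t=b_t+r_t$. All these sets and numbers are determined by the input. Only the state is random.

\medskip
\noindent\textbf{Algorithm \textit{R}} (one phase)
\begin{enumerate}
\item Let $b_0=\min\{\theta,\kappa u/g_0\}$ (or $b_0=\theta$ if $g_0=0$), $r_0=0$, and $W_0=\emptyset$. Draw the state and move to its set. For each further job $t$ of the phase, apply the first suitable step below.

\item If $t$ is critical, let $X$ be an optimal set, and let $H$ be a near set of minimum deviation.
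\begin{itemize}
\item If $X$ can be reached from $Y_{t-1}$, move to $X$ in state $\mathsf Y$, to $H$ in state $\mathsf P$, and to $Z_t$ in states $\mathsf Z$ and $\mathsf W$.
\item Otherwise, move to $X$ in states $\mathsf Z$ and $\mathsf W$, and to $H$ in states $\mathsf P$ and $\mathsf Y$.
\end{itemize}
Then stop. There are no further phases.

\item If $p_t<(1+\theta)u$, keep the state and move to its set, where $W_t=W_{t-1}$.

\item Otherwise, change state $\mathsf W$ into $\mathsf Z$, so that $b_t=x_{t-1}$.
\begin{itemize}
\item If $g_t\geq0$ and $|1-u-\nu_t|\leq\theta u$, perform a {\it transfer}. The transfer is {\it fast} if $Mp_t\geq1+u+p(Z)$. Let $W_t=Z$ if it is fast, and $W_t=\emptyset$ if not. Let
\[
r_t=\min\Big\{\theta-b_t,\ \frac1{w_t}\min\Big\{\frac23\kappa u,\ \kappa u-b_tg_t\Big\}\Big\}.
\]
In state $\mathsf P$, change to $\mathsf W$ with probability $r_t/(1-\theta-b_t)$.
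\item Otherwise, let $r_t=0$ and $W_t=\emptyset$.
\end{itemize}
Move to the set of the resulting state.
\end{enumerate}

\begin{lemma}\label{le:valid}
Steps $1$, $3$, and $4$ respect the migration factor. The sequence $x_t$ is non-decreasing and at most $\theta$. Moreover, $0\leq r_tw_t\leq\frac23\kappa u$, and if $g_t\geq0$ then $b_tg_t+r_tw_t\leq\kappa u$.
\end{lemma}
\begin{proof}
In the first phase, job $0$ is not small, and $Y$ and $Z$ contain all small jobs by $(*)$ and their maximality. So they can be reached by Lemma \ref{le:open}. In later phases, $p_0\geq2u$. Moves without a change of state were already seen to be allowed. Before a critical job, Lemma \ref{le:greedy} gives $\ell_t(P_t)\leq\max\{\mu,6\theta u\}=\mu$, so $p(P_t)\leq1+u$. In step $4$ we have $Mp_t\geq1+u$. This suffices for moving from $W_{t-1}$ to $Z_t$ and from $P_{t-1}$ to $\emptyset$. In a fast transfer, the allowance also suffices for moving from $P_{t-1}$ to $Z$.

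The inequalities hold at time $0$, and step $3$ preserves them by (P1). In step $4$, if $g_t\geq0$, then $g_t\leq g_{t-1}<3\theta\leq w_{t-1}$ gives $b_tg_t\leq b_{t-1}g_{t-1}+r_{t-1}w_{t-1}\leq\kappa u$. So $r_t\geq0$, and the remaining claims follow from the definition of $r_t$.
\end{proof}

\begin{lemma}\label{le:before}
As long as no job has been critical, the expected loss is at most $\mu+2\theta^2u$.
\end{lemma}
\begin{proof}
Consider time $t$, and let $s\in\{0,\ldots,t\}$ be the last job that is not tiny. By Lemma \ref{le:greedy}, $\ell_t(P_t)\leq\max\{\ell_s(P_s),6\theta u\}$. We apply (P3) and Lemma \ref{le:valid} in three cases.

Case 1: $g_t\geq0$. Then $\ell_s(P_s)=0$ by (P1) and (P2). The expected loss is at most $6\theta u+\theta u+\kappa u=\mu$.

Case 2: $g_t<0$ and $r_t=0$. The loss is at most $\mu$ in state $\mathsf P$. It is at most $u$ in states $\mathsf Y$ and $\mathsf Z$, whose total probability is at most $2\theta$. The expected loss is at most $\mu+2\theta(u-\mu)=\mu+2\theta^2u$.

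Case 3: $g_t<0$ and $r_t>0$. Let $i\leq s$ be the time of the last transfer. The jobs $i+1,\ldots,s$ are smaller than $(1+\theta)u$. Let $V$ be a near set that is optimal at time $i$, so $|1-u-p(V)|\leq\theta u$. If one of these jobs is larger than $\frac23u$, then adding this job alone to $V$ gives a deviation of at most $\frac u3+\theta u$. Otherwise, the greedy extension of $V$ has loss at most $\frac u3$ at time $s$. Either way, $\ell_s(P_s)\leq\frac u3+\theta u$, and the same bound follows for $\ell_t(P_t)$. The expected loss is at most
\[
\frac u3+\theta u+2\theta u+\frac23\kappa u=\Big(1-\frac73\theta\Big)u\leq\mu .
\]
\end{proof}

Now let $\tau$ be a critical job, and let $X$ and $H$ be the sets of step $2$.

\begin{lemma}\label{le:crit}
We have $g_\tau<0$, $p_\tau>2\mu$, $\dev(X)<2\theta u$, and $\dev(Z_\tau)\leq(1+\theta)u$. Job $\tau$ is blocked. For every blocked job $t\leq\tau$ we have $\dev(H)\leq p_t/2<u$, and if $g_t\geq0$, then a transfer takes place at $t$.
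\end{lemma}
\begin{proof}
At time $\tau$ every near set has loss above $\mu$. So no near set is safe, and $\nu_\tau<a_\tau-\mu$. By (P2), $g_\tau<0$, and by (P1), some job $t\leq\tau$ is blocked.

For any such $t$, there are near sets of sizes $\nu_{t-1}\leq1$ and $\nu_{t-1}+p_t>1$. Hence $\dev(H)\leq p_t/2$. Neither of the two sets is safe, so $p_t>2\mu\geq(1+\theta)u$ and
\[
1-(1+\theta)u=1+\mu-2u<\nu_{t-1}\leq\nu_t\leq\nu_\tau<1-\mu .
\]
If $g_t\geq0$, then $t<\tau$ and all conditions of a transfer hold. We also obtain $a_\tau>\nu_\tau+\mu>1-2\theta u$. Since $\tau$ is not tiny, $\nu_{\tau-1}+p_\tau>1-\mu$. This is the size of a near set, so it exceeds $1+\mu$. Thus $\tau$ is blocked and $p_\tau>2\mu$. Finally, if $z_\tau\leq1$ then $p(Z_\tau)=z_\tau>\nu_\tau>1-(1+\theta)u$, and otherwise $\dev(Z_\tau)\leq u$ by Lemma \ref{le:greedy}.
\end{proof}

The next lemma shows that enough probability has been transferred by the time it is needed.

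\begin{lemma}\label{le:mass}
Let $x=x_{\tau-1}$. Then $(1-x)\dev(H)\leq\mu+O(u^2)$.
\end{lemma}
\begin{proof}
If $x=\theta$, this follows from $\dev(H)<u$. Assume $x<\theta$. Then $b_0=\kappa u/g_0<\theta$, so $g_0>40u$. Also, in every transfer $r_t$ equals the second term of the outer minimum.

We first bound $\dev(H)$. By (P1) and $g_\tau<0$, each of the twenty intervals $[2iu,2(i+1)u)$, $0\leq i\leq19$, contains $g_t$ for some blocked job $t$. A transfer takes place at each of these jobs, with $b_tg_t\leq40\theta u\leq\kappa u/3$. If it is fast, then
\[
x_t-x_{t-1}=r_t=\frac{2\kappa u}{9\theta}>\frac{\kappa\theta}{18}>\frac\theta{20}.
\]
As $x<\theta$, one of them is not fast, and its job satisfies $Mp_t<1+u+p(Z)\leq2+u-g_0$. Letting $N=g_0/(2\sqrt u)$, we get
\begin{equation}\label{eq:H}
\dev(H)\leq u\,(1-N\sqrt u+u/2).
\end{equation}

Next we bound $x$. Write $F=F_N$ and $s_t=g_t/(2\sqrt u)$. We show by induction that $x_t\geq\kappa\sqrt u\,F(s_t)$ as long as $g_t\geq0$. Equality holds for $t=0$. A job that is not blocked leaves $s_t$ unchanged and does not decrease $x_t$. At a blocked job there is a transfer, and $w_t\leq1$ gives
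\[
x_t\geq x_{t-1}+\min\Big\{\frac23\kappa u,\ \kappa u-x_{t-1}g_t\Big\}.
\]
The right-hand side is non-decreasing in $x_{t-1}$, as $g_t\leq1$. Therefore
\[
x_t\geq\kappa\sqrt u\Big(F(s_{t-1})+\sqrt u\,\min\Big\{\frac23,\ 1-2s_tF(s_{t-1})\Big\}\Big)\geq\kappa\sqrt u\,F(s_t).
\]
For the last inequality, note that $s_{t-1}-s_t\leq\sqrt u$. Since $F$ is non-increasing, (\ref{eq:ode}) shows that on $[s_t,s_{t-1}]$ the function $-F'$ lies between $0$ and the displayed minimum.

The last $t$ with $g_t\geq0$ has $s_t<\sqrt u$. By Lemma \ref{le:c} and $F(0)\geq c-N$,
\[
x\geq\kappa\sqrt u\,(c-N-\sqrt u)\geq\theta-N\sqrt u-8\theta^2-u.
\]
We combine this with (\ref{eq:H}). Since $x\cdot N\sqrt u\leq\frac32\theta^2=O(u)$, we find $(1-x)\dev(H)\leq u(1-\theta+O(u))$.
\end{proof}

\begin{lemma}\label{le:final}
Step $2$ respects the migration factor, and the expected deviation after it is at most $\mu+O(u^2)$.
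\end{lemma}
\begin{proof}
By Lemma \ref{le:crit}, the allowance is $Mp_\tau>2-2\theta$. So $H$ can be reached from any near set, and $Z_\tau$ can be reached in states $\mathsf Z$ and $\mathsf W$. If $X$ can be reached from $Y_{\tau-1}$, the expected deviation is at most
\[
\theta\cdot2\theta u+(1-\theta-x)u+x(1+\theta)u\leq\mu+3\theta^2u .
\]

Otherwise $p(Y_{\tau-1}\sd X)>2-2\theta$, so the jobs outside $Y_{\tau-1}\sd X$ have total size below $2\theta$. Let $V\in\{Z,Z_{\tau-1}\}$. Since $V$ is far, $p(V\sd Y_{\tau-1})>4\theta$. Hence jobs of total size above $2\theta$ belong to both $V\sd Y_{\tau-1}$ and $Y_{\tau-1}\sd X$. These jobs are not in $V\sd X$, so $p(V\sd X)<2-2\theta$. Thus $X$ can be reached from $V$, and it can clearly be reached from $\emptyset$. The expected deviation is at most $2\theta^2u+(1-x)\dev(H)$, and we apply Lemma \ref{le:mass}.
\end{proof}

\begin{theorem}\label{th:up}
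For two machines and sufficiently large $M$, there is a randomized algorithm with migration factor $M$ and competitive ratio at most $1+\frac1M-cM^{-3/2}+O(M^{-2})$.
\end{theorem}
\begin{proof}
The migration factor is respected by Lemmas \ref{le:open}, \ref{le:valid}, and \ref{le:final}. If no phase is started, the final set is optimal or safe. Otherwise, the final expected loss is at most $\mu+O(u^2)$ by Lemma \ref{le:before} or Lemma \ref{le:final}. The makespan is at most $1$ plus the loss, and $\mu=u-cu^{3/2}$.
\end{proof}

\subsection{A lower bound on the competitive ratio}\label{se:low}

Let $M\geq\frac52$, and fix a randomized algorithm of competitive ratio $1+\eps$. Choose an integer $n$ and a number $h$ with
\[
1\leq n\leq\frac{2M+1}6,\qquad 0<h<\frac1{M+n+\frac12},
\]
and let $\lambda=1-(2n+1)h$. Since $4nh<1$, we have $\lambda\geq(2n-1)h\geq h$.

The main sequence consists of $J_1=(1-h,2)$ and $J_2=(1-2nh,2)$, followed by $n$ jobs $(2h,2)$. It is feasible, as the jobs other than $J_1$ have total size $1$. Consider the schedule after $J_1$, $J_2$, and $t$ of the other jobs, where $0\leq t\leq n$. Let $b_t$ be the probability that $J_1$ is on machine $1$ and $J_2$ is on machine $2$. Let $r_t$ be the probability that the two jobs share a machine.

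\begin{lemma}\label{le:four}
For $0\leq t<n$, the following inequalities hold.
\begin{align}
(2n-2t-1)h\,b_t+\lambda r_t&\leq\eps,\label{eq:1}\\
(1-b_t-r_t)\,h/3+\lambda r_t&\leq\eps,\label{eq:2}\\
b_{t+1}&\leq b_t+r_t,\label{eq:3}\\
(1-b_n)\,h&\leq\eps.\label{eq:4}
\end{align}
\end{lemma}
\begin{proof}
We apply Lemma \ref{le:sand} to several feasible sequences. In each of them $a\geq1-h$, and the jobs after $J_2$ have total size at most $2nh$. If $J_1$ and $J_2$ share a machine, the load of machine $2$ is at least $1+\lambda$ or at most $2nh$, so the loss is at least $\lambda$.

For (\ref{eq:1}), use the prefix ending at time $t$. In the event counted by $b_t$, machine $2$ has load at most $1-2(n-t)h$, so the loss is at least $(2n-2t-1)h$.

For (\ref{eq:2}), continue this prefix with $3(n-t)$ jobs $(\frac23h,2)$. The jobs other than $J_1$ again have total size $1$, so $a=1$. The bounds on $n$ and $h$ give $(\frac23M+2n)h<1$, that is, $M\cdot\frac23h<1-2nh$. Thus, the new jobs can move neither $J_1$ nor $J_2$. If machine $2$ has $J_1$ but not $J_2$, its load is $1-h$ plus a multiple of $\frac23h$, and the loss is at least $h/3$.

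Inequality (\ref{eq:3}) holds because swapping $J_1$ and $J_2$ moves a total size of $2-(2n+1)h>M\cdot2h$.

For (\ref{eq:4}), use the entire main sequence, for which $a=1$. If machine $2$ has $J_1$ but not $J_2$, its load is $1-h$ plus a multiple of $2h$, and the loss is at least $h$. If the two jobs share a machine, the loss is at least $\lambda\geq h$.
\end{proof}

\begin{theorem}\label{th:explicit}
For two machines, $M\geq\frac52$, and every integer $1\leq n\leq\frac{2M+1}6$, the competitive ratio of any randomized algorithm is at least
\[
1+\Big(M+n+\frac12\Big)^{-1}\Big(\frac{2n}{2n-1}+\frac{n-1}{M-n-\frac12}\Big)^{-1}.
\]
\end{theorem}
\begin{proof}
By (\ref{eq:1}), $b_0+r_0\leq\frac\eps{(2n-1)h}$ and $r_t\leq\frac\eps\lambda$. By (\ref{eq:3}) and (\ref{eq:4}),
\[
1\leq\frac\eps h+b_n\leq\frac\eps h\Big(1+\frac1{2n-1}+(n-1)\frac h\lambda\Big).
\]
Let $h$ tend to $1/(M+n+\frac12)$. Then $\lambda/h$ tends to $M-n-\frac12$.
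\end{proof}

With $n=\lfloor\sqrt M\rfloor$, this is already $1+\frac1M-O(M^{-3/2})$. The exact constant requires all four inequalities.

\begin{theorem}\label{th:low}
For two machines, the competitive ratio of any randomized algorithm with migration factor $M$ is at least $1+\frac1M-cM^{-3/2}-O(M^{-2})$.
\end{theorem}
\begin{proof}
We may assume that $M$ is large and that $\eps\leq u$. Let $N$ attain the minimum in (\ref{eq:c}), and let $n=\lfloor N\sqrt M\rfloor$ and $h=1/(M+n+1)$. Then
\[
h=u\,(1-N\sqrt u+O(u)),\qquad\lambda=1-O(\sqrt u).
\]
Write $x_t=b_t+r_t$. By (\ref{eq:1}), $x_0\leq\frac{\sqrt u}{2N}+O(u)$, and $r_t=O(u)$ for $t<n$. By (\ref{eq:3}), $b_t=O(\sqrt u)$ for all $t$, so $(n-t)b_t=O(1)$. Substituting these estimates into (\ref{eq:1}) and (\ref{eq:2}) gives, for $t<n$,
\[
r_t\leq u\cdot\min\Big\{\frac23,\ 1-2(n-t)b_t\Big\}+O(u^{3/2}).
\]
Let $\Phi_t(b)=b+u\cdot\min\{\frac23,1-2(n-t)b\}$. Since $2nu\leq1$, this function is non-decreasing and $1$-Lipschitz. By (\ref{eq:3}),
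\[
x_t\leq\Phi_t(b_t)+O(u^{3/2})\leq\Phi_t(x_{t-1})+O(u^{3/2})\qquad(1\leq t<n).
\]

Let $f_t=\sqrt u\,F_N((n-t)\sqrt u)$. On an interval of length $\sqrt u$, both $s$ and $F_N(s)$ vary by $O(\sqrt u)$. Integrating (\ref{eq:ode}) over such an interval gives $f_t=\Phi_t(f_{t-1})+O(u^{3/2})$. We also have $x_0\leq f_0+O(u)$, since $F_N\geq\frac1{2N}$. By induction, $x_t\leq f_t+O(u)+t\cdot O(u^{3/2})$. As $n=O(u^{-1/2})$, we conclude that
\[
b_n\leq x_{n-1}\leq\sqrt u\,F_N(0)+O(u).
\]
Now (\ref{eq:4}) gives $\eps\geq(1-b_n)h\geq u\big(1-(N+F_N(0))\sqrt u-O(u)\big)=u-cu^{3/2}-O(u^2)$.
\end{proof}

\section{The case of $\boldsymbol{m}$ machines}

Fix $1\leq k<m$, and let
\[
k_-=\min\{k,m-k\},\quad k_+=\max\{k,m-k\},\quad D=m-1+\frac{k_-}{k_+},\quad\gamma=\Big(1-\frac1m\Big)D.
\]
The machines of one hierarchy form a {\it class}. We call a class with $k_+$ machines the larger class, breaking a tie arbitrarily. Roughly, $D$ is the migration needed in the worst case to pass between two good schedules, given that machines of the same class can be renamed.

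\subsection{An algorithm}

Let $M>1$, $q=\frac D{M-1}$, and $\mu=(1-\frac1m)q$. The following algorithm is deterministic.

\medskip
\noindent\textbf{Algorithm \textit{G}} (for a new job of size $p$)
\begin{enumerate}
\item If $p\geq q$, compute a schedule of all jobs so far, of makespan at most $1$, that minimizes the total load on hierarchy $1$. Rename machines within the classes so as to minimize the migration, and move to this schedule.
\item Otherwise, if the job has GoS $2$ and some machine of hierarchy $2$ has load at most $1+\mu-p$, assign it there.
\item Otherwise, assign it to a least loaded machine of hierarchy $1$.
\end{enumerate}

\begin{theorem}\label{th:mup}
For $M>1$, Algorithm \textit{G} has migration factor at most $M$ and competitive ratio at most $1+\frac\gamma{M-1}$.
\end{theorem}
\begin{proof}
Only step $3$ could create a load above $1+\mu=1+\frac\gamma{M-1}$. Suppose that it does. Then the total load on hierarchy $1$, including the new job, exceeds $k(1+\mu)-(k-1)q\geq k$. Consider the jobs since the last application of step $1$ (or since the start), including the new one. If step $3$ was used for none of those of GoS $2$, this total load is at most the corresponding load in an optimal schedule of the input. The latter is at most $k$, a contradiction. Otherwise, every machine of hierarchy $2$ has load above $1+\mu-q$. The total size then exceeds $m(1+\mu)-(m-1)q=m$, again a contradiction.

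In step $1$, let $S\leq m$ be the total size of the earlier jobs. Those that are on the larger class in both the old and the new schedule have total size at least $S-k_-(2+\mu)$. One of the $k_+$ cyclic renamings of that class keeps at least a $1/k_+$ fraction of their size in place. So the migration is at most
\[
S-\frac{S-k_-(2+\mu)}{k_+}\leq m-\frac{k_+-k_-}{k_+}+\mu=D+\mu\leq D+q=Mq\leq Mp .
\]
\end{proof}

\subsection{A lower bound on the competitive ratio}

The large jobs of the input will be the cells of an $m\times m$ matrix, whose rows and columns are indexed by the machines. We need the rows and the columns to be the only good partitions of the cells, and we need these two partitions to be far apart.

\begin{lemma}\label{le:matrix}
For every $\eta>0$ there are $\delta>0$ and a positive $m\times m$ matrix $A$, with all row and column sums equal to $1$, such that:
\begin{enumerate}
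\item[(a)] If the cells are distributed among $m$ machines, and the parts are neither the $m$ rows nor the $m$ columns, then some part has sum at least $1+2\delta$.
\item[(b)] For every permutation $\pi$ that preserves the two classes, $\sum_iA_{i,\pi(i)}<m-D+\eta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the affine space of real matrices whose row and column sums are all $1$. Define $A^*\in\mathcal A$ as follows. The entry $A^*_{ij}$ is $1/k_+$ if $i$ and $j$ are in different classes, $0$ if both are in the smaller class, and $(k_+-k_-)/k_+^2$ if both are in the larger class. For $A^*$, the sum in (b) is $(k_+-k_-)/k_+=m-D$. Mixing $A^*$ with a little of the constant matrix $(1/m)$ shows that the positive matrices satisfying (b) form a non-empty open subset of $\mathcal A$.

Suppose that a set of cells has sum $1$ in every matrix of $\mathcal A$, and let $I$ be its indicator. Adding $1$ at $(i,j)$ and $(i',j')$ and subtracting $1$ at $(i,j')$ and $(i',j)$ preserves $\mathcal A$. Hence $I_{ij}-I_{ij'}=I_{i'j}-I_{i'j'}$ for all indices. So either every row of $I$ is constant, or all rows of $I$ are equal. The set is thus a union of rows or a union of columns. Since its sum is $1$, it is a single row or column.

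Every other set of cells has sum $1$ only on a proper, possibly empty, affine subspace of $\mathcal A$. Choose $A$ in our open set and outside these finitely many subspaces. If no part of a distribution has sum above $1$, then all parts have sum exactly $1$, so each is a row or a column. Every row meets every column, so all parts are of the same kind. There are finitely many distributions, and (a) follows.
\end{proof}

\begin{theorem}\label{th:mlow}
For fixed $1\leq k<m$ and $M\to\infty$, the competitive ratio of any randomized algorithm with migration factor $M$ is at least $1+\frac{\gamma-o(1)}M$.
\end{theorem}
\begin{proof}
Fix $0<\eta<1$ and an integer $n\geq2$, and take $A$ and $\delta$ from Lemma \ref{le:matrix}. Let
\[
p=\frac{D-\eta}M,\qquad d_1=n-1+\frac1m,\qquad d_2=\dots=d_m=\frac1m .
\]
Note that $\sum_id_i=n$. Let $M$ be so large that $np$ is smaller than $\delta$, than $\eta/2$, and than every entry of $A$. For each $i$, decrease the entry $(i,m)$ by $d_ip$. Row $i$ now has sum $1-d_ip$, column $m$ has sum $1-np$, and the other columns have sum $1$.

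The sequence starts with one job for each cell $(i,j)$, whose size is the modified entry. Its GoS is $1$ if $i,j\leq k$, and $2$ otherwise. Then $n$ jobs $(p,2)$ arrive. The sequence is feasible: put column $j$ on machine $j$, and the last $n$ jobs on machine $m$. Let time $t$ be the moment just after the cells and $t$ of the last $n$ jobs.

Call a schedule a {\it row schedule} or a {\it column schedule} if it partitions the cells into the rows or into the columns, and {\it mixed} otherwise. Each of the first $k$ rows has a job of GoS $1$, so in a row schedule these rows occupy exactly the machines of hierarchy $1$. The same holds for columns. By (b), passing from a row schedule to a column schedule moves a total size above
\[
(m-np)-(m-D+\eta/2)>D-\eta=Mp .
\]
This cannot be done at the arrival of one job of size $p$.

Consider an algorithm of competitive ratio $1+\eps$. We may assume $\eps\leq p$, as otherwise the final inequality below holds trivially. By (a), a mixed schedule has loss at least $\delta$. By Lemma \ref{le:sand}, at each of the times $0,\ldots,n$ the schedule is mixed with probability at most $p/\delta$.

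At time $0$, putting row $i$ on machine $i$ shows that $a\geq(m-k)(1-\frac pm)>m-k-p$. A column schedule has total load $m-k-np$ on hierarchy $2$, so its loss is at least $(n-1)p/k$. Hence the algorithm has a column schedule at time $0$ with probability at most $k/(n-1)$.

If none of these events occurs, the algorithm has a row schedule at all times $0,\ldots,n$. Since $\sum_i\lfloor d_i\rfloor=n-1$, at time $n$ the machine of some row $i$ has at least $\lfloor d_i\rfloor+1=d_i+1-\frac1m$ jobs of size $p$. Its load is at least $1+(1-\frac1m)p$. Therefore
\[
M\eps\geq\Big(1-\frac k{n-1}-\frac{(n+1)p}\delta\Big)\Big(1-\frac1m\Big)(D-\eta).
\]
Let $M\to\infty$, and then $n\to\infty$ and $\eta\to0$.
\end{proof}

\section{Comments}

Algorithm \textit{R} occasionally empties machine $2$, and then its final makespan can be close to $2$. Such outcomes cannot be avoided if the constant $c>\sqrt2$ is to be attained.

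\begin{proposition}\label{pr:risk}
Fix $\delta>0$, and let $M$ be sufficiently large. A randomized algorithm for two machines whose final makespan never exceeds $2-\delta$ has competitive ratio at least $1+\frac1M-\sqrt2\,M^{-3/2}-O(M^{-2})$.
\end{proposition}
\begin{proof}
Use the input of Section \ref{se:low} with $n=\lfloor\sqrt{M/2}\rfloor$ and $h=1/(M+n+1)$. For large $M$ we have $\lambda>1-\delta$, so $r_t=0$ for all $t$ by Lemma \ref{le:sand}. By (\ref{eq:1}) and (\ref{eq:3}), $b_n\leq b_0\leq\frac\eps{(2n-1)h}$. By (\ref{eq:4}), $\eps\geq h(1-\frac1{2n})=u(1-\sqrt{2u}-O(u))$.
\end{proof}

Our randomized bounds are tight only asymptotically in $M$. We have not determined the exact randomized ratio for a given $M$, or the second-order term for $m\geq3$.

\subsection{A related variant}

Consider two machines and deterministic algorithms, where the total size is known to be $2$ and the optimal makespan is unknown. Akaria and Epstein \cite{AE} proved a lower bound of $\frac{\sqrt{33}-1}4$ for this variant and every $M$. They also noted that lower bounds for bin stretching carry over to it, which gives $\frac{2M+5}{2M+3}$ for $M\geq\frac52$. We show that the larger of these bounds is tight, by letting their algorithm for $M\geq\frac52$ also move to sets of size above $1$.

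\begin{theorem}\label{th:sum}
For two machines, known total size, and $M\geq\frac52$, the best deterministic competitive ratio is $\rho=\max\{\frac{2M+5}{2M+3},\frac{\sqrt{33}-1}4\}$.
\end{theorem}
\begin{proof}
Let $\mu=\rho-1$. The definition of $\rho$ gives $2-3\mu\leq2\mu M$ and $2\rho^2+\rho\geq4$. If the final set is $V$, the makespan is $1+\dev(V)$. Let $a_t$ be the largest size of a set not exceeding $1$, as before, and let $a'_t$ be the smallest size of a set exceeding $1$, or $\infty$ if there is none. At the end of the input, the optimal makespan is $\min\{2-a_t,a'_t\}\geq1$.

The algorithm stops as soon as it holds a set of deviation at most $\mu$, and then its makespan is at most $\rho$. Until it stops, it holds a set of size $a_t$ and maintains
\begin{equation}\label{eq:inv}
2-a_t\leq\rho\,a'_t ,
\end{equation}
which also gives ratio $\rho$ if the input ends. Suppose that job $t$ of GoS $2$ arrives while the algorithm holds a set of size $a=a_{t-1}<1-\mu$.

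Case 1: $p_t>1$. The algorithm moves to $\{t\}$ and stops. The migration is $a\leq Mp_t$, and the final makespan $p_t$ is optimal. In the other cases we may therefore assume that all jobs of GoS $2$ so far have size at most $1$.

Case 2: $a+p_t\leq1+\mu$. The algorithm adds job $t$ to its set. If it does not stop, then $a_t=a+p_t<1$ and $a'_t=a'_{t-1}$, so (\ref{eq:inv}) still holds.

Case 3: $a+p_t>1+\mu$, and hence $p_t>2\mu$. If (\ref{eq:inv}) holds at time $t$, the algorithm moves to a set of size $a_t$, keeping its set if $a_t=a$. Otherwise $a'_t<a'_{t-1}$, and it moves to a set of size $a'_t$. This set has at least two jobs, and removing its smallest job shows that $a_t\geq a'_t/2$. Thus $\rho a'_t<2-a'_t/2$, so $a'_t<\frac4{2\rho+1}\leq\rho$, and the algorithm stops.

Whenever the set changes in Case 3, the new set contains $t$. Its size is at most $(2-a)/\rho$: this holds for $a_t$ since $2-a>\rho$, and for $a'_t$ since (\ref{eq:inv}) fails. The migration is therefore at most
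\[
a+\frac{2-a}\rho-p_t\leq(1-\mu)+1-2\mu\leq2\mu M<Mp_t ,
\]
where we used that $a+(2-a)/\rho$ increases with $a$.
\end{proof}

\end{document}
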